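\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,float,enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

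\begin{document}
\title{Adaptive Metropolis on Convex Bodies:\\
Polynomial-Time Sampling without a Covariance Floor,\\ a Warm Start, or a Rounding Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Metropolis algorithm proposes Gaussian moves whose covariance is a multiple of the empirical covariance of its own past. Its classical convergence theory is asymptotic and keeps this covariance above a fixed floor. We prove that the algorithm, with no floor and with a polynomially small proposal scale, samples the uniform law on every convex body in polynomial time. It starts from any interior point, adapts from the first step, and uses only membership queries. The number of steps is polynomial in the dimension, the inverse accuracy, and the \emph{logarithm} of the ratio between the outer and inner radii around the starting point. The same run estimates expectations and recovers the covariance of the body. A lifting extends the sampling guarantee to arbitrary log-concave densities. The proof has two main parts. An entropy inequality limits the total bias that adaptation through a running sum can create. A Harnack inequality for the accepted moves shows that the chain does not stall in corners, even when it is far from stationarity.

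\medskip
\noindent\textbf{AMS subject classification:} Primary 65C05; Secondary 60J22, 65C40, 68W20, 52A20.

\smallskip
\noindent\textbf{Key Words:} Adaptive Markov chain Monte Carlo; covariance collapse; log-concave sampling; cold start; Harnack inequality.
\end{abstract}

\section{Introduction}

The Adaptive Metropolis (AM) algorithm \cite{HST} learns its preconditioner from the samples that it is producing. For the uniform law $\pi$ on a convex body $K\subset\R^d$, it proposes
\[
  X_n+\theta S_n^{1/2}\xi_{n+1},\qquad \xi_{n+1}\sim N(0,I_d),
\]
and accepts when the proposal lies in $K$. Here $\theta>0$ is a fixed scale and $S_n$ is the running covariance of $X_0,\dots,X_n$. The design is circular. The chain needs a good covariance in order to explore, and it needs to explore in order to find a good covariance.

Three things can go wrong. First, $S_n$ and $X_n$ are dependent, so the process does not preserve $\pi$, although each frozen kernel does. Second, $S_n$ might remain far too small in some direction, or collapse there. Third, the chain might enter a corner of $K$, where the acceptance probability can be exponentially small in $d$. The usual remedy for the second problem is to add a fixed multiple of the identity to $S_n$. Vihola \cite{Vihola} asked whether this floor is needed. The usual remedy for the third is a warm start, but adaptation does not preserve warmness.

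We show that none of the three prevents polynomial-time convergence. Suppose that $K$ contains the initial covariance ellipsoid centered at $X_0$, and is contained in its $\kappa$-fold dilate. Put $\tau=N\theta^2$. If $\theta\le\tau^{-14}$, then Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
  \frac1N\sum_{n=1}^N\big\|\Law(X_n)-\pi\big\|_{\TV}
  \le C\left(\frac{d^3\log^2(e\kappa N)}{\tau}\right)^{1/4},
\end{equation}
with a universal constant $C$. Hence the iterate at a uniformly random time is within $\varepsilon$ of $\pi$ for some $N$ polynomial in $d$, $1/\varepsilon$ and $\log\kappa$. The exponents are large and have not been optimized. In particular, the theorem does not cover the customary scale $\theta=2.38/\sqrt d$.

The proof treats the three difficulties separately.
\begin{itemize}
\item We bound the total Dirichlet energy of a sampler that is tuned by a finite-precision running sum. The bound is the initial log-density plus the length of the memory. It needs no continuity of the kernel in the tuning parameter.

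\item We show that a covariance which is too small cannot persist. The iterate usually lies in a moderate dilate of its own covariance ellipsoid. Small energy makes it nearly uniform on the part of $K$ in a larger dilate. By convexity, both can hold only if the ellipsoid covers almost all of $K$.

\item We prove a quadratic tail bound for the acceptance probability after polynomially many accepted moves. It holds from every starting point, so it can be applied on short windows of the adaptive chain. This replaces the warm start.

\item We deduce guarantees for sampling, for time averages and for the learned covariance. We then extend the sampling guarantee to log-concave densities with no smoothness or strong convexity.
\end{itemize}

\paragraph{Relation to existing adaptive and geometric samplers.}
Haario, Saksman and Tamminen \cite{HST} proved a strong law for AM with a covariance floor on bounded targets of bounded support. General ergodic theorems for adaptive chains appear in \cite{AndrieuMoulines,RobertsRosenthal}. Saksman and Vihola \cite{SaksmanVihola} treated AM with a floor on unbounded domains, and Chotard \cite{Chotard} recently proved ergodicity under boundedness conditions on the process. The closest work is \cite{Vihola}. It removes the floor for a flat improper target, for a class of one-dimensional targets, and for a variant that mixes in a fixed proposal. These results are asymptotic, and they give no polynomial bound in the dimension.

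Polynomial-time sampling of convex bodies goes back to Dyer, Frieze and Kannan \cite{DFK}. Kannan, Lov\'asz and Simonovits \cite{KLS97} analyze the ball walk through its accepted moves, and bound the number of rejections from a warm start. The In-and-Out walk \cite{KVZ} also controls its failed proposals through warmness. Hit-and-run mixes from any interior point, in time polynomial in $\kappa$ \cite{LV}. Logarithmic dependence on $\kappa$ is obtained by a separate rounding procedure \cite{KLS97,JLLV}, or from an explicit barrier for the body \cite{KannanNarayanan}. Repeated rounding by the empirical covariance of a walk is also used as a heuristic \cite{CousinsVempala}. The designed algorithms have much better exponents than ours. What is new here is that AM itself carries out both the rounding and the warm-up. Table~\ref{tab:comparison} lists the differences.

Several tools come from earlier work. Passing from an entropy bound to local equilibrium is the method of Guo, Papanicolaou and Varadhan \cite{GPV}, and the one-step entropy inequality is Miclo's \cite{Miclo}. The determinant argument is familiar from stochastic regression \cite{LaiWei}. The Harnack inequality is of Wang's type \cite{Wang}, and we prove it by the shifted composition idea of Altschuler and Chewi \cite{AltschulerChewi}.

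\begin{table}[H]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{lXXX}
\toprule
Method & Target & Start & Guarantee\\
\midrule
AM with a floor \cite{HST,SaksmanVihola} & Bounded support, or light regular tails & Any point & Strong law\\
AM without a floor \cite{Vihola} & Flat, or one-dimensional & Any point & Asymptotic stability\\
Ball walk \cite{KLS97} & Convex body & Warm & Polynomial in $d,\kappa$\\
Hit-and-run \cite{LV} & Convex body & Interior point & Polynomial in $d,\kappa$\\
AM without a floor (this paper) & Convex body & Interior point & Polynomial in $d,\log\kappa$\\
\bottomrule
\end{tabularx}
\caption{Guarantees for a single run, with no separate rounding procedure.}
\label{tab:comparison}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:entropy} proves the entropy bound. Section~\ref{sec:model} defines the algorithm and describes the geometry of its covariance. Section~\ref{sec:harnack} studies the accepted moves of a frozen kernel, and Section~\ref{sec:acceptance} transfers the result to the adaptive chain. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:discussion} states what remains open. Throughout, $C$ is a universal constant that may change from line to line.

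\section{Running-Sum Adaptation and Its Entropy Budget}\label{sec:entropy}

In this section $\pi$ is any probability measure. Call a Markov kernel $P$ \emph{positive} if it is $\pi$-reversible and is a nonnegative operator on $L^2(\pi)$. Its Dirichlet form is
\[
  \cE_P(f)=\langle f,(I-P)f\rangle_\pi
  =\frac12\iint\big(f(x)-f(y)\big)^2\,\pi(\mathrm dx)P(x,\mathrm dy).
\]
Choosing among positive kernels on the basis of the past can create a permanent bias.

\begin{example}[An overwritten memory]\label{ex:overwrite}
Let $\pi$ be uniform on $\{0,1\}$. Let $P_t$ resample from $\pi$ with probability $\alpha_t>0$ and stay put otherwise. If the tuning parameter $t$ is always set to the current state, then the stationary law is proportional to $(1/\alpha_0,1/\alpha_1)$.
\end{example}

In the example, the update erases the old parameter. A running sum is different, because $t\mapsto t+H(x)$ is a bijection for each $x$. The next result is the analogue of the principle that Maxwell's demon, if it cannot erase, is limited by the size of its memory \cite{Bennett}.

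\begin{proposition}[Entropy budget]\label{prop:entropy}
Let $H$ be a measurable map with finite range in a lattice $\mathbb T$. Let $P_{n,t}$, for $n\ge1$ and $t\in\mathbb T$, be positive kernels. Define
\[
  T_n=\sum_{i=1}^nH(Y_i),\qquad Y_{n+1}\sim P_{n,T_n}(Y_n,\cdot)\quad\text{given }Y_1,\dots,Y_n.
\]
Suppose that $Y_1$ has $\pi$-density at most $e^{L_0}$ and that $T_{N+1}$ takes at most $e^{L_1}$ values. Then the law of $Y_n$ given $T_n=t$ has a $\pi$-density $\rho_{n,t}$, and
\[
  \sum_{n=1}^N\E\Big[\cE_{P_{n,T_n}}\big(\sqrt{\rho_{n,T_n}}\big)\Big]\le L_0+L_1 .
\]
\end{proposition}

\begin{proof}
Let $q_n(x,t)$ be the density of $(Y_n,T_n)$ with respect to $\pi$ times counting measure. We have $q_1\le e^{L_0}$. By reversibility,
\begin{equation}\label{eq:q-recursion}
  q_{n+1}\big(x,t+H(x)\big)=\big(P_{n,t}\,q_n(\cdot,t)\big)(x).
\end{equation}
So every $q_n$ exists and is bounded. Put $J_n=\sum_t\int q_n\log q_n\dd\pi$. Then $J_1\le L_0$. By Jensen's inequality, $J_{N+1}$ is at least minus the Shannon entropy of $T_{N+1}$, so $J_{N+1}\ge-L_1$.

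Let $P$ be positive and let $f\ge0$ be bounded. Integrate the inequality $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, with $a=f(x)$ and $b=Pf(y)$, against $\pi(\mathrm dy)P(y,\mathrm dx)$. This gives
\begin{align*}
  \int f\log f\dd\pi-\int Pf\log Pf\dd\pi
  &\ge\iint\Big(\sqrt{f(x)}-\sqrt{Pf(y)}\Big)^2P(y,\mathrm dx)\,\pi(\mathrm dy)\\
  &\ge\big\langle\sqrt f,(I-P^2)\sqrt f\big\rangle_\pi\ \ge\ \cE_P\big(\sqrt f\big).
\end{align*}
The second step bounds the inner integral below by the variance of $\sqrt f$ under $P(y,\cdot)$. The third uses $0\preceq P\preceq I$.

For fixed $x$, the shift in \eqref{eq:q-recursion} only relabels the sum over $t$. Therefore
\[
  J_n-J_{n+1}\ge\sum_t\cE_{P_{n,t}}\Big(\sqrt{q_n(\cdot,t)}\Big)
  =\E\Big[\cE_{P_{n,T_n}}\big(\sqrt{\rho_{n,T_n}}\big)\Big].
\]
Sum over $n$.
\end{proof}

\begin{remark}[Kernels with a common spectral gap]
If all the kernels have spectral gap at least $\gamma$, then $\|\rho\pi-\pi\|_{\TV}^2\le2\operatorname{Var}_\pi(\sqrt\rho)\le2\cE_P(\sqrt\rho)/\gamma$. The time-averaged total variation error is then at most $\sqrt{2(L_0+L_1)/(\gamma N)}$. This shortcut is not available for AM. Its gap is small when $S_n$ is small, and on a cube it is exponentially small in $d$ even for isotropic proposals, because of the vertices.
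\end{remark}

\section{Model, Assumptions, and Covariance Recursions}\label{sec:model}

\subsection{The algorithm and its initialization}

From now on $K\subset\R^d$ is a compact convex set with nonempty interior, and $\pi$ is uniform on $K$. For a positive definite matrix $S$, write
\[
  \|v\|_S=(v^\top S^{-1}v)^{1/2},\qquad B_S(c,R)=\{x:\|x-c\|_S\le R\},
\]
and drop the subscript when $S=I$. Let $\varphi_S$ be the density of $N(0,S)$. The function
\begin{equation}\label{eq:g}
  g_S(x)=\int_K\varphi_S(y-x)\dd y,\qquad x\in\R^d,
\end{equation}
is the probability that a proposal from $x$ with covariance $S$ is accepted. It is log-concave by Pr\'ekopa's theorem on marginals \cite{Prekopa}. The corresponding Metropolis kernel acts by $f\mapsto\varphi_S*(f\one_K)+(1-g_S)f$. It is positive, since $\varphi_S$ has a positive Fourier transform.

Given $X_0$, $S_0\succ0$ and $\theta>0$, define
\begin{equation}\label{eq:statistics}
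  M_n=\frac1{n+1}\sum_{i=0}^nX_i,\qquad
  A_n=S_0+\sum_{i=0}^n(X_i-M_n)(X_i-M_n)^\top,\qquad
  S_n=\frac{A_n}{n+1}.
\end{equation}
With independent standard Gaussian vectors $\xi_1,\xi_2,\dots$, the AM recursion is
\begin{equation}\label{eq:AM}
  X_{n+1}=\begin{cases}
  X_n+\theta S_n^{1/2}\xi_{n+1},&\text{if this point lies in }K,\\
  X_n,&\text{otherwise.}
  \end{cases}
\end{equation}
The initial matrix has weight $1/(n+1)$, so there is no fixed floor. We use the exact empirical covariance, as in \cite{HST}. The recursion in \cite{Vihola} differs by a factor $(n+1)/(n+2)$ in each rank-one update. Let $\cF_n=\sigma(\xi_1,\dots,\xi_n)$.

\begin{assumption}[Initialization]\label{ass:init}
For some $\kappa\ge1$, $\;B_{S_0}(X_0,1)\subset K\subset B_{S_0}(X_0,\kappa)$.
\end{assumption}

Every interior point satisfies this with a small enough multiple of the identity as $S_0$. The law of the process is equivariant under invertible affine maps. We therefore take $X_0=0$ and $S_0=I$ in all proofs.

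Put $v_n=X_n-M_n$ and $a_n=\|v_n\|_{A_n}^2$. For $n\ge1$, \eqref{eq:statistics} gives
\begin{equation}\label{eq:welford}
  M_n=M_{n-1}+\frac{v_n}{n},\qquad A_n=A_{n-1}+\frac{n+1}{n}\,v_nv_n^\top .
\end{equation}

\subsection{Pathwise geometry of the covariance ellipsoid}

The next two lemmas hold for every sequence in $K$ that starts at $0$. Set
\[
  r=\frac1{4d^{3/2}} .
\]

\begin{lemma}[An inscribed ellipsoid near the running mean]\label{lem:inball}
For every $n$ there is a point $c_n$ with $B_{S_n}(c_n,r)\subset K\cap B_{S_n}(M_n,1)$.
\end{lemma}

\begin{proof}
Give weight $1/(n+1)$ to each of $X_0,\dots,X_n$, and weight $1/(2n+2)$ to each of the points $\pm e_1,\dots,\pm e_d\in K$. Denote these points by $p$ and their weights by $\omega_p$. Then $\sum_p\omega_p\le d+1$, and
\[
  S'=\sum_p\omega_p(p-M_n)(p-M_n)^\top=S_n+\frac{d}{n+1}M_nM_n^\top .
\]
Since $X_0=0$, we have $M_nM_n^\top\preceq A_n$. Hence $S'\succeq S_n$ and $\tr(S_n^{-1}S')\le2d$.

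Use coordinates in which $M_n=0$ and $S_n=I$. The convex set $K'=K\cap B(0,1)$ contains $0$ and every point $p/\max(1,\|p\|)$. If $W$ is its width in a unit direction $v$, then $|\langle v,p\rangle|\le W\max(1,\|p\|)$. Thus
\[
  1\le v^\top S'v\le W^2\sum_p\omega_p(1+\|p\|^2)\le4dW^2 .
\]
It follows that $K'-K'\supset B(0,1/(2\sqrt d))$. Let $c_n$ be the centroid of $K'$. Minkowski's inclusion $-(K'-c_n)\subset d(K'-c_n)$ \cite{Schneider} gives $K'-K'\subset(d+1)(K'-c_n)$. Hence $B(c_n,r)\subset K'$.
\end{proof}

\begin{lemma}[Average distance from the running mean]\label{lem:potential}
For every $N\ge1$,
\[
  \frac1N\sum_{n=1}^N\|X_n-M_n\|_{S_n}^2\le2d\log\big(1+N\kappa^2\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:welford}, $\det A_{n-1}=(1-\frac{n+1}{n}a_n)\det A_n\le e^{-a_n}\det A_n$. Also $A_N\preceq I+\sum_iX_iX_i^\top\preceq(1+N\kappa^2)I$. So $\sum_{n\le N}a_n\le d\log(1+N\kappa^2)$. Finally, $\|v_n\|_{S_n}^2=(n+1)a_n\le2Na_n$.
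\end{proof}

\subsection{A Lyapunov bound}

We also need a weaker estimate that holds at all times simultaneously.

\begin{lemma}[Maximal distance from the running mean]\label{lem:lyapunov}
For every $N\ge1$ and $s>0$,
\[
  \PP\Big(\max_{n\le N}a_n>s\theta^2\Big)\le\frac{2d(1+\log N)}{s}.
\]
\end{lemma}

\begin{proof}
Condition on $\cF_n$ and use coordinates in which $M_n=0$ and $A_n=I$. Write $x=X_n$ and $b=\theta^2/(n+1)$. Since $0\in K$, the function
\[
  \lambda\mapsto\int_{\lambda K}\varphi_{bI}(y-x)\dd y=\lambda^d\int_K\varphi_{bI}(\lambda y-x)\dd y
\]
is nondecreasing. Its derivative at $\lambda=1$ gives $\int_K\langle y-x,y\rangle\varphi_{bI}(y-x)\dd y\le db$. Because $\|y\|^2-\|x\|^2\le2\langle y-x,y\rangle$, we obtain
\[
  \E\big[\|X_{n+1}-M_n\|_{A_n}^2\mid\cF_n\big]\le a_n+\frac{2d\theta^2}{n+1}.
\]
Moreover $A_{n+1}\succeq A_n$ and $v_{n+1}=\frac{n+1}{n+2}(X_{n+1}-M_n)$, so $a_{n+1}\le\|X_{n+1}-M_n\|_{A_n}^2$. Thus $a_n+2d\theta^2\sum_{m=n+1}^N1/m$ is a nonnegative supermartingale for $n\le N$. Since $a_0=0$, the maximal inequality gives the claim.
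\end{proof}

\section{Harnack and Tail Inequalities for Accepted Moves}\label{sec:harnack}

In this section the proposal covariance is frozen and equal to $I$, and $K$ is any convex body. Write $\varphi=\varphi_I$ and $g=g_I$. The kernel of accepted moves is
\[
  Q(x,\mathrm dy)=\frac{\varphi(y-x)\one_K(y)}{g(x)}\dd y .
\]
It is reversible for the measure $g(x)\one_K(x)\dd x$. It is the Gaussian version of the speedy walk of \cite{KLS97}.

\begin{lemma}[Harnack inequality]\label{lem:harnack}
For $x,y\in K$, $p>1$, $k\ge1$ and bounded measurable $f\ge0$,
\begin{equation}\label{eq:harnack}
  Q^kf(x)\le\exp\left(\frac{\|x-y\|^2}{2(p-1)k}\right)\big(Q^kf^p(y)\big)^{1/p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $q=p/(p-1)$. Completing the square gives
\[
  \int\left(\frac{\mathrm dQ(x,\cdot)}{\mathrm dQ(y,\cdot)}\right)^q\mathrm dQ(y,\cdot)
  =e^{q(q-1)\|x-y\|^2/2}\;\frac{g\big(y+q(x-y)\big)\,g(y)^{q-1}}{g(x)^q}.
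\]
The last fraction is at most $1$ by log-concavity. H\"older's inequality now gives \eqref{eq:harnack} for $k=1$.

Next, $Q(x,\cdot)$ and $Q(y,\cdot)$ have a coupling $(U,U')$ with $\|U-U'\|\le\|x-y\|$ almost surely. This is a known property of strongly log-concave measures \cite{KMP}, and we recall the argument. Let $\Phi_j=j\operatorname{dist}(\cdot,K)^2$, which is convex with Lipschitz gradient. Solve
\[
  \mathrm dU_s=\big(x-U_s-\nabla\Phi_j(U_s)\big)\dd s+\sqrt2\dd B_s .
\]
Define $U_s'$ with $y$ in place of $x$, using the same initial point and Brownian motion. For $D_s=\|U_s-U_s'\|$, convexity gives $\frac12(D_s^2)'\le\|x-y\|D_s-D_s^2$. Hence $D_s\le\|x-y\|$ for all $s$. As $s\to\infty$ and then $j\to\infty$, the two marginals converge to $Q(x,\cdot)$ and $Q(y,\cdot)$. Any weak limit of the joint laws is the required coupling.

Suppose that \eqref{eq:harnack} holds for $k$. Put $b=\|x-y\|/(k+1)$, $y'=y+(x-y)/(k+1)$ and $F=(Q^kf^p)^{1/p}$. Couple $Q(x,\cdot)$ and $Q(y',\cdot)$ so that $\|U-U'\|\le kb$. The induction hypothesis and the one-step case give
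\[
  Q^{k+1}f(x)=\E\,Q^kf(U)\le e^{\frac{kb^2}{2(p-1)}}QF(y')\le e^{\frac{(k+1)b^2}{2(p-1)}}\big(QF^p(y)\big)^{1/p}.
\]
This is \eqref{eq:harnack} for $k+1$.
\end{proof}

\begin{corollary}[Weighted Poincar\'e inequality]\label{cor:poincare}
Let $K$ have diameter at most $R$. For $f\in L^2(K)$, let $\bar f$ be its mean with weight $g$. Then
\[
  \int_K(f-\bar f)^2g\dd x\le3\lceil R^2\rceil\cdot\frac12\iint_{K\times K}\big(f(x)-f(y)\big)^2\varphi(x-y)\dd x\dd y .
\]
\end{corollary}

\begin{proof}
Take $k=\lceil R^2\rceil$ and $p=2$. Apply \eqref{eq:harnack} to the density of $Q^k(x,\cdot)$ with respect to $Q^k(y,\cdot)$. Their $\chi^2$-divergence is then at most $e-1$, so their total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. Hence $Q^k$ contracts the oscillation of bounded functions by the factor $2/3$. Since $Q$ is self-adjoint and bounded functions are dense, its spectrum on mean-zero functions lies below $(2/3)^{1/k}\le1-1/(3k)$. This is the stated inequality.
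\end{proof}

The next proposition is the main estimate of the section. It shows that the accepted moves avoid corners long before they have mixed.

\begin{proposition}[Quadratic tail for the acceptance probability]\label{prop:tail}
Suppose that $B(c,r_*)\subset K$ with $r_*\ge8d^{3/2}$. Let $\Lambda\ge1$ satisfy $\vol K\le e^\Lambda$ and $g\ge e^{-\Lambda/2}$ on $K$. Let $\Gamma\ge1$, and let $w\ge1+18d\Lambda\Gamma^2$ be an integer. Then for every $x\in K$ and $\eta>0$,
\[
  Q^w\Big(x,\ \big\{y\in K: g(y)\le\eta,\ \|y-c\|\le\Gamma r_*\big\}\Big)\le C\eta^2 .
\]
\end{proposition}

\begin{proof}
Call the set in the statement $\mathcal B$. With respect to $g\one_K\dd y$, the law $Q(x,\cdot)$ has density $\rho_1(y)=\varphi(y-x)/(g(x)g(y))\le e^\Lambda$. By reversibility, $Q^w(x,\cdot)$ has density $\rho=Q^{w-1}\rho_1$. Since $g\le\eta$ on $\mathcal B$, it suffices to show that $\int_{\mathcal B}\rho\dd y\le C\eta$.

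We first show that $\rho$ varies slowly. Take $p=1+1/\Lambda$. Then $\rho_1^p\le e\rho_1$, and $s^{1/p}\le e(s+e^{-\Lambda})$ for all $s\ge0$. Lemma~\ref{lem:harnack} with $k=w-1$ gives
\begin{equation}\label{eq:slow}
  \rho(y)\le e^3\big(\rho(y')+e^{-\Lambda}\big)
  \qquad\text{for }y,y'\in K,\ \|y-y'\|\le6\sqrt d\,\Gamma .
\end{equation}

Next we move points into the interior. Let $\lambda=4\sqrt d/r_*\le1/(2d)$ and $\Psi(z)=c+(1-\lambda)(z-c)$. Take $y\in\mathcal B$ and $z\in\R^d$ with $\|z-y\|\le2\sqrt d$. By convexity $B(\Psi(y),4\sqrt d)\subset K$, so $B(\Psi(z),2\sqrt d)\subset K$. Markov's inequality gives $g(\Psi(z))\ge3/4$. Also $\|\Psi(z)-y\|\le2\sqrt d+\lambda\Gamma r_*\le6\sqrt d\,\Gamma$. By \eqref{eq:slow},
\begin{equation}\label{eq:dominate}
  \rho(y)\le e^3F(\Psi(z)),\qquad\text{where } F=\Big(\tfrac43\rho g+e^{-\Lambda}\Big)\one_K\ \text{ and }\ \int F\le\tfrac73 .
\end{equation}

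Finally, let $\xi$ be standard Gaussian. Log-concavity gives $\min\{g(y+\xi),g(y-\xi)\}\le g(y)$. By symmetry, for $y\in\mathcal B$,
\[
  \PP\big(g(y+\xi)\le\eta,\ \|\xi\|\le2\sqrt d\big)\ge\tfrac38 .
\]
Multiply by $\rho(y)$, integrate over $\mathcal B$, and apply \eqref{eq:dominate} with $z=y+\xi$:
\[
  \frac38\int_{\mathcal B}\rho\dd y
  \le e^3\int_{\{g\le\eta\}}F(\Psi(z))\left(\int_K\varphi(z-y)\dd y\right)\mathrm dz
  \le e^3\eta\,(1-\lambda)^{-d}\cdot\frac73 .
\]
The last step uses that the inner integral equals $g(z)$. Since $(1-\lambda)^{-d}\le2$, the claim follows.
\end{proof}

The integration over points just outside $K$ resembles the warm-start failure estimate of \cite{KVZ}. Here \eqref{eq:slow} takes the place of warmness.

\section{Acceptance along the Adaptive Trajectory}\label{sec:acceptance}

We return to the process \eqref{eq:AM}. Fix a horizon $N$ and put
\begin{equation}\label{eq:parameters}
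  \tau=N\theta^2,\qquad L=\log(e\kappa N),\qquad \delta=\left(\frac{d^3L^2}{\tau}\right)^{1/4}.
\end{equation}
In this section we assume that
\begin{equation}\label{eq:regime}
  \theta\le\tau^{-14}\qquad\text{and}\qquad\delta\le\delta_0,
\end{equation}
where $\delta_0$ is a sufficiently small universal constant. Thus $\tau$ exceeds $d^3L^2$ by a large constant factor, $\tau\le N$, and $\theta^{-1}\le\sqrt N$. We use these facts without further comment. Write
\[
  \Sigma_n=\theta^2S_n,\qquad \ell_n=g_{\Sigma_n}(X_n).
\]
So $\ell_n$ is the conditional probability that the next proposal is accepted.

We first check the hypotheses of Proposition~\ref{prop:tail}. Fix $n\le N$ and use coordinates in which $\Sigma_n=I$. By Lemma~\ref{lem:inball}, $K$ contains the ball with center $c_n$ and radius $r_*=r/\theta\ge8d^{3/2}$. In particular $\vol K\ge1$. Since $A_n\succeq I$ in the original coordinates, the diameter of $K$ is at most $2\kappa\sqrt{N+1}/\theta\le R$, where $R=3\kappa N$. For $y\in K$, the set $y+(K-y)/R$ lies in $K\cap B(y,1)$ and has volume at least $R^{-d}$. Since $\varphi\ge5^{-d}$ on the unit ball, we have in these coordinates
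\begin{equation}\label{eq:crude}
  \vol K\le R^d\le e^\tau,\qquad g_{\Sigma_n}\ge(5R)^{-d}\ge e^{-\tau/4}\quad\text{on }K .
\end{equation}

\begin{proposition}[The adaptive chain does not stall]\label{prop:acceptance}
Under Assumption~\ref{ass:init} and \eqref{eq:regime}, for every $\eta\in(0,1/2]$,
\[
  \frac1N\sum_{n=1}^N\PP(\ell_n<\eta)\le C\left(\eta+\frac{dL}{\tau}\right).
\]
\end{proposition}

\begin{proof}
Set
\[
  w=\lceil\tau^5\rceil,\qquad u=\lceil\tau/\theta\rceil,\qquad n_1=\Big\lfloor\frac1{16\tau\theta^2}\Big\rfloor .
\]
Then $w\le n_1$ and $2n_1\le N$. Call a time $n$ \emph{regular} if $n\le N$ and the following two conditions hold:
\begin{enumerate}[label=(R\arabic*)]
\item $a_m\le\tau\theta^2$ and $\|\xi_m\|^2\le\tau$ for $1\le m\le n$;
\item the first $n$ proposals do not contain $u$ consecutive rejections.
\end{enumerate}
Regularity of $n$ is $\cF_n$-measurable and implies regularity of all earlier times. By Lemma~\ref{lem:lyapunov} and the bound $\PP(\|\xi\|^2>s)\le2^{d/2}e^{-s/4}$,
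\begin{equation}\label{eq:R1}
  \PP\big(\text{(R1) fails for }n=N\big)\le\frac{2dL}{\tau}+N2^{d/2}e^{-\tau/4}\le\frac{3dL}{\tau}.
\end{equation}

\emph{Step 1: the initial stretch.}
If $n\ge1$ is regular, then \eqref{eq:welford} and $v_nv_n^\top\preceq a_nA_n$ give $A_{n-1}\succeq(1-2a_n)A_n$. Hence
\begin{equation}\label{eq:A-growth}
  A_{n-1}\preceq A_n\preceq e^{4\tau\theta^2}A_{n-1}.
\end{equation}
Let $n\le2n_1$ be regular. Then $A_m\preceq2I$ and $\|v_m\|\le\theta\sqrt{2\tau}$ for all $m\le n$. By \eqref{eq:welford},
\[
  \|X_n\|\le\theta\sqrt{2\tau}\,(2+\log N)\le\tfrac12 .
\]
If $\|\xi_{n+1}\|^2\le\tau$, the next proposed step has length at most $\theta\sqrt{2\tau}\le1/2$, so it is accepted. In particular $\ell_n\ge1/2$. By induction, as long as (R1) holds, none of the first $2n_1$ proposals is rejected.

\emph{Step 2: comparison of nearby proposals.}
Let $m,n\ge n_1$ be regular times with $|m-n|\le wu$. Between them, \eqref{eq:A-growth} shows that each step changes $S$ by a factor at most $e^{16\tau\theta^2}$ in either direction. So
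\[
  e^{-\iota}\Sigma_m\preceq\Sigma_n\preceq e^{\iota}\Sigma_m,\qquad \iota=16wu\tau\theta^2\le64\tau^7\theta .
\]
If $\|v\|_{\Sigma_m}^2\le2\tau$, it follows that
\begin{equation}\label{eq:density-comparison}
  \left|\log\frac{\varphi_{\Sigma_n}(v)}{\varphi_{\Sigma_m}(v)}\right|
  \le\frac{d\iota}2+(e^\iota-1)\tau\le3\tau\iota\le\frac1w .
\end{equation}
The last inequality is where $\theta\le\tau^{-14}$ is needed. Integrating, and using \eqref{eq:crude}, we get for $y\in K$
\begin{equation}\label{eq:g-comparison}
  g_{\Sigma_n}(y)\ge e^{-1/w}\big(g_{\Sigma_m}(y)-2^{d/2}e^{-\tau/2}\big)\ge e^{-2/w}g_{\Sigma_m}(y).
\end{equation}
The roles of $m$ and $n$ can be exchanged.

\emph{Step 3: the position after an accepted move.}
Let $\sigma_j$ be the time of the $j$th acceptance, and let $D_j$ be the event that $\sigma_j$ is regular. We claim that
\begin{equation}\label{eq:jump-tail}
  \PP\big(D_j,\ \ell_{\sigma_j}\le s\big)\le Cs^2\qquad\text{for all }j\ge2n_1,\ s>0 .
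\end{equation}
Put $m=\sigma_{j-w}$, which is a stopping time with $m\ge n_1$. Condition on $\cF_m$ and work on $D_{j-w}$. Let $Q$ be the kernel of accepted moves for the covariance $\Sigma_m$.

Take $j-w\le i<j$, work on $D_i$, and write $y=X_{\sigma_i}$. Consider a regular time $n$ with $\sigma_i\le n<\sigma_{i+1}$. By (R2), $n\le m+wu$, so Step 2 applies. A proposed step with $\|\xi_{n+1}\|^2\le\tau$ has squared $\Sigma_m$-norm at most $2\tau$. Hence, for a Borel set $B\subset K$, \eqref{eq:density-comparison} and \eqref{eq:g-comparison} give
\[
  \PP\big(\sigma_{i+1}=n+1,\ D_{i+1},\ X_{n+1}\in B\mid\cF_n\big)
  \le e^{1/w}g_{\Sigma_m}(y)\,Q(y,B)\le e^{3/w}\ell_n\,Q(y,B).
\]
Times $n$ that are not regular contribute nothing. Moreover,
\[
  \sum_{n\ge\sigma_i}\E\big[\one_{\{\sigma_{i+1}>n\}}\ell_n\mid\cF_{\sigma_i}\big]=\PP\big(\sigma_{i+1}<\infty\mid\cF_{\sigma_i}\big)\le1 .
\]
Therefore $\PP(D_{i+1},\,X_{\sigma_{i+1}}\in B\mid\cF_{\sigma_i})\le e^{3/w}Q(X_{\sigma_i},B)$. Iterating $w$ times,
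\begin{equation}\label{eq:freeze}
  \PP\big(D_j,\ X_{\sigma_j}\in B\mid\cF_m\big)\le e^3Q^w(X_m,B).
\end{equation}

On $D_j$ we have $\|X_m-M_m\|_{S_m}^2=(m+1)a_m\le2\tau^2$. Thus
\[
  \|X_{\sigma_j}-c_m\|_{\Sigma_m}\le w\sqrt{2\tau}+\frac{\sqrt2\,\tau+1}{\theta}\le\frac{2\tau}{\theta}\le\tau^{3/2}r_* .
\]
If also $\ell_{\sigma_j}\le s$, then $g_{\Sigma_m}(X_{\sigma_j})\le2s$ by \eqref{eq:g-comparison}. Apply Proposition~\ref{prop:tail} with $\Lambda=\tau$ and $\Gamma=\tau^{3/2}$. This is allowed by \eqref{eq:crude} and because $w\ge1+18d\tau^4$. Together with \eqref{eq:freeze}, it proves \eqref{eq:jump-tail}.

\emph{Step 4: holding times.}
Let $j\ge2n_1$. At every regular time $n\in[\sigma_j,\sigma_{j+1})$, \eqref{eq:g-comparison} gives $\ell_{\sigma_j}/2\le\ell_n\le2\ell_{\sigma_j}$. Given $\cF_{\sigma_j}$, the probability that the next $k$ proposals are all made from regular times and are all rejected is therefore at most $(1-\ell_{\sigma_j}/2)^k$.

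Suppose that (R1) holds for $n=N$ but $N$ is not regular. By Step 1, the first run of $u$ rejections follows some regular time $\sigma_j$ with $2n_1\le j\le N$. By \eqref{eq:jump-tail},
\[
  \E\big[\one_{D_j}e^{-u\ell_{\sigma_j}/2}\big]
  =\int_0^\infty\frac u2e^{-us/2}\,\PP\big(D_j,\ \ell_{\sigma_j}\le s\big)\dd s\le\frac{C}{u^2}.
\]
Since $N/u^2\le1/\tau$, a union bound and \eqref{eq:R1} give
\begin{equation}\label{eq:regular}
  \PP(N\text{ is not regular})\le\frac{CdL}{\tau}.
\end{equation}

It remains to count the regular times with $\ell_n<\eta$. By Step 1, each lies in an interval $[\sigma_j,\sigma_{j+1})$ with $2n_1\le j\le N$ and $\ell_{\sigma_j}\le2\eta$. Given $\cF_{\sigma_j}$, the expected number of regular times in that interval is at most $2/\ell_{\sigma_j}$. A dyadic decomposition and \eqref{eq:jump-tail} give
\[
  \E\left[\one_{D_j}\frac{\one\{\ell_{\sigma_j}\le2\eta\}}{\ell_{\sigma_j}}\right]
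  \le\sum_{k\ge0}\frac{2^k}{\eta}\,C\big(2^{1-k}\eta\big)^2\le C\eta .
\]
So the expected count is at most $CN\eta$. Combining this with \eqref{eq:regular} proves the proposition.
\end{proof}

\section{Local Equilibrium and Polynomial-Time Sampling}\label{sec:main}

\subsection{From local to global equilibrium}

Consider a density that has small energy and is concentrated in an ellipsoid. Small energy forces it to be nearly flat on a larger ellipsoid, so little of $K$ can lie between the two. The next lemma makes this precise. Its bound does not involve the diameter of $K$.

\begin{lemma}[Concentration and small energy imply equilibrium]\label{lem:local}
Suppose that $K\cap B_S(M,2)\supset B_S(c,r/2)$. Let $Z\ge2$ and $d\theta^2\le\eta\le1$. Let $P$ be the Metropolis kernel with proposal covariance $\theta^2S$, and put
\[
  G=\big\{x\in K:\ \|x-M\|_S\le Z,\ g_{\theta^2S}(x)\ge\eta\big\}.
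\]
Then every probability density $\rho$ with respect to $\pi$ satisfies
\[
  \|\rho\pi-\pi\|_{\TV}\le C\left(\int_{K\setminus G}\rho\dd\pi+\frac Z\theta\sqrt{\frac{\cE_P(\sqrt\rho)}{\eta}}+\theta d^3\right).
\]
\end{lemma}

\begin{proof}
Use coordinates in which $M=0$ and $S=I$. Put $\psi=\sqrt\rho$ and $\beta=\int_{K\setminus G}\rho\dd\pi$, and let
\[
  K_1=K\cap B(0,Z),\qquad K_3=K\cap B(0,3Z).
\]
Let $g_3(x)=\PP(x+\theta\xi\in K_3)$ and $G'=\{x\in K_3:g_3(x)\ge\eta/2\}$. On $K_1$ we have $g_{\theta^2S}-g_3\le\PP(\theta\|\xi\|>2Z)\le\eta/2$, so $G\subset G'$.

We may assume that $\lambda=4\theta\sqrt d/r=16\theta d^2$ is less than $1$. Every point of $c+(1-\lambda)(K_3-c)$ is the center of a ball of radius $2\theta\sqrt d$ in $K_3$, and so lies in $G'$. Hence
\begin{equation}\label{eq:layer}
  \pi(K_3\setminus G')\le16\theta d^3\,\pi(K_3).
\end{equation}

Apply Corollary~\ref{cor:poincare} to the body $K_3/\theta$. It gives a constant $\bar\psi\ge0$ with
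\[
  \omega^2:=\int_{G'}(\psi-\bar\psi)^2\dd\pi\le\frac{CZ^2}{\theta^2\eta}\,\cE_P(\psi).
\]
We may assume that $\omega+\sqrt\beta\le1/2$, since otherwise the claim is trivial. The triangle inequality in $L^2(\pi)$ gives
\[
  \bar\psi\sqrt{\pi(G)}\ge\sqrt{1-\beta}-\omega\ge\tfrac12,\qquad
  \bar\psi\sqrt{\pi(G'\setminus G)}\le\omega+\sqrt\beta .
\]
Together with \eqref{eq:layer}, this yields
\begin{equation}\label{eq:alpha}
  \alpha:=\frac{\pi(K_3\setminus G)}{\pi(K_3)}\le16\theta d^3+8\omega^2+8\beta .
\end{equation}
Also $\|\psi\one_G-\bar\psi\one_G\|_{L^2(\pi)}\le\omega$. After both functions are normalized to unit length, their distance is at most $4\omega$. Total variation distance is at most the $L^2$ distance between square roots of densities, so
\begin{equation}\label{eq:on-G}
  \big\|\rho\pi-\pi(\,\cdot\mid G)\big\|_{\TV}\le\beta+4\omega .
\end{equation}

It remains to bound the mass outside $K_3$. We use Borell's argument \cite{Borell}. The midpoint of a point in $B(0,Z)$ and a point outside $B(0,3Z)$ lies outside $B(0,Z)$. By the Brunn--Minkowski inequality, the uniform law $\mu$ on any convex body therefore satisfies
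\begin{equation}\label{eq:borell}
  \mu\big(B(0,Z)\big)\,\mu\big(B(0,3Z)^c\big)\le\mu\big(B(0,Z)^c\big)^2 .
\end{equation}
If $\pi(K_1)>2/3$, take $\mu=\pi$. Then $\pi(K\setminus K_3)\le\frac12\pi(K\setminus K_1)$, so $\pi(K\setminus K_3)\le\pi(K_3\setminus K_1)\le\alpha$. If $\pi(K_1)\le2/3$, choose $R$ so that the uniform law $\mu$ on $K\cap B(0,R)$ gives mass $2/3$ to $K_1$. Then \eqref{eq:borell} gives $\mu(K_3)\ge5/6$. So $\vol K_1\le\frac45\vol K_3$, and $\alpha\ge1/5$.

In both cases $\pi(K\setminus K_3)\le5\alpha$. Thus $\|\pi(\,\cdot\mid G)-\pi\|_{\TV}=\pi(K\setminus G)\le6\alpha$. Combine this with \eqref{eq:alpha} and \eqref{eq:on-G}.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Finite-time convergence of Adaptive Metropolis]\label{thm:main}
There is a universal constant $C$ with the following property. Let $K\subset\R^d$ be a convex body, with uniform law $\pi$ and covariance matrix $\Sigma_K$. Run \eqref{eq:statistics}--\eqref{eq:AM} under Assumption~\ref{ass:init}. Let $N\ge1$, define $\tau$ and $\delta$ by \eqref{eq:parameters}, and suppose that $\theta\le\tau^{-14}$. Then:
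\begin{enumerate}[label=\textup{(\roman*)}]
\item $\displaystyle\frac1N\sum_{n=1}^N\|\Law(X_n)-\pi\|_{\TV}\le C\delta$;
\item $\displaystyle\E\bigg(\frac1N\sum_{n=1}^Nf(X_n)-\pi(f)\bigg)^2\le C\delta$ for every measurable $f:K\to[0,1]$;
\item $\displaystyle\E\big\|\Sigma_K^{-1/2}S_N\Sigma_K^{-1/2}-I\big\|_{\op}\le Cd^3\sqrt\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
In coordinates where $\pi$ has mean zero and identity covariance, $K\subset B(0,d+1)$ \cite{KLS95}. So the norm in (iii) is always at most $Cd^2$, and all three claims are trivial if $\delta>\delta_0$. We therefore assume \eqref{eq:regime}. Note that $\delta\ge\tau^{-1/4}$.

\emph{Step 1: a finite-precision copy.}
Fix $f$ as in (ii), and put $f_0=f-\pi(f)$. Let $H(x)$ be the vector $(x,\,xx^\top,\,f_0(x))$ with each entry rounded down to a multiple of $\zeta=\kappa^{-1}N^{-6}$. For a value $t=(t',t'',t''')$ of a sum $\sum_{i=1}^nH(x_i)$ with $x_i\in K$, define
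\[
  \widetilde M=\frac{t'}{n+1},\qquad
  \widetilde S=\frac{I+t''}{n+1}-\widetilde M\widetilde M^\top .
\]
Let $M_n,A_n,S_n$ be the exact statistics of the path $0,x_1,\dots,x_n$, where $n\le N$. Then $\|\widetilde M-M_n\|\le\sqrt d\,\zeta$ and $\|(n+1)\widetilde S-A_n\|_{\op}\le4d\kappa(N+1)\zeta\le N^{-4}$. Since $A_n\succeq I$,
\begin{equation}\label{eq:rounding}
  (1-N^{-4})S_n\preceq\widetilde S\preceq(1+N^{-4})S_n,\qquad \|\widetilde M-M_n\|_{S_n}\le N^{-4}.
\end{equation}
By Pinsker's inequality, the centered Gaussian laws with covariances $\theta^2\widetilde S$ and $\theta^2S_n$ are within $N^{-3}$ in total variation.

Let $P_{n,t}$ be the Metropolis kernel with proposal covariance $\theta^2\widetilde S$. For values of $t$ that cannot occur, use the identity kernel. Let $Y_1$ have the law $N(0,\theta^2I)$ conditioned on $K$, and define $(Y_n,T_n)$ as in Proposition~\ref{prop:entropy}. The first AM proposal is rejected with probability at most $d\theta^2$. Coupling one step at a time, we can therefore arrange that
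\begin{equation}\label{eq:coupling}
  \PP\big(X_n\ne Y_n\text{ for some }1\le n\le N\big)\le d\theta^2+N^{-2}\le\delta .
\end{equation}
The $\pi$-density of $Y_1$ is at most $2(\kappa/\theta)^d$. The sum $T_{N+1}$ has at most $3d^2$ entries, and each takes at most $C\kappa^3N^7$ values. Proposition~\ref{prop:entropy} gives
\begin{equation}\label{eq:energy}
  \frac1N\sum_{n=1}^N\E\Big[\cE_{P_{n,T_n}}\big(\sqrt{\rho_{n,T_n}}\big)\Big]\le\frac{Cd^2L}{N}.
\end{equation}

\emph{Step 2: the state is nearly uniform given the memory.}
Take $\eta=\delta$ and $Z^2=dL/\delta$. By Lemma~\ref{lem:inball} and \eqref{eq:rounding}, Lemma~\ref{lem:local} applies to $(\widetilde M,\widetilde S)$ for every $(n,t)$ that can occur. Let $G_{n,t}$ be the corresponding set $G$.

Suppose that the two paths agree, that $\|X_n-M_n\|_{S_n}\le Z/2$, and that $\ell_n\ge2\delta$. Then $Y_n\in G_{n,T_n}$ by \eqref{eq:rounding}. Hence \eqref{eq:coupling}, Lemma~\ref{lem:potential} and Proposition~\ref{prop:acceptance} give
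\begin{equation}\label{eq:outside}
  \frac1N\sum_{n=1}^N\PP\big(Y_n\notin G_{n,T_n}\big)\le\delta+\frac{CdL}{Z^2}+C\Big(\delta+\frac{dL}\tau\Big)\le C\delta .
\end{equation}
Put $\Delta_n=\E\|\rho_{n,T_n}\pi-\pi\|_{\TV}$. Apply Lemma~\ref{lem:local} to each $\rho_{n,t}$ and average. By \eqref{eq:energy}, \eqref{eq:outside} and Jensen's inequality,
\begin{equation}\label{eq:conditional}
  \frac1N\sum_{n=1}^N\Delta_n\le C\left(\delta+\sqrt{\frac{d^3L^2}{\delta^2N\theta^2}}+\theta d^3\right)\le C\delta .
\end{equation}
Since $\|\Law(Y_n)-\pi\|_{\TV}\le\Delta_n$, claim (i) follows from \eqref{eq:coupling}.

\emph{Step 3: time averages.}
Let $F_n=\sum_{i=1}^nf_0(Y_i)$. Then $F_n^2-F_{n-1}^2\le2F_nf_0(Y_n)$. The last entry $T_n'''$ of $T_n$ satisfies $|T_n'''-F_n|\le N\zeta$ and $|T_n'''|\le2N$. Conditioning on $T_n$ gives $|\E[T_n'''f_0(Y_n)]|\le4N\Delta_n$. Therefore
\[
  \E F_N^2\le8N\sum_{n=1}^N\Delta_n+2N^2\zeta\le C\delta N^2 .
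\]
With \eqref{eq:coupling}, this proves (ii).

\emph{Step 4: the covariance.}
Use the coordinates from the start of the proof, in which $\Sigma_K=I$ and $K\subset B(0,d+1)$. Apply (ii) to the functions $x_i$ and $x_ix_j$, rescaled to take values in $[0,1]$. Summing over the entries gives
\[
  \E\bigg\|\frac1N\sum_{n=1}^NX_nX_n^\top-I\bigg\|_{\mathrm F}^2\le Cd^6\delta,\qquad
  \E\bigg\|\frac1N\sum_{n=1}^NX_n\bigg\|^2\le Cd^3\delta .
\]
In these coordinates $\|S_0\|_{\op}\le(d+1)^2$ by Assumption~\ref{ass:init}. So $S_N$ differs from the empirical covariance of $X_1,\dots,X_N$ by at most $Cd^2/N$ in operator norm. This proves (iii).
\end{proof}

\begin{corollary}[Polynomial-time sampling and rounding]\label{cor:polynomial}
Let $\varepsilon\in(0,1/2]$. Under Assumption~\ref{ass:init}, take
\[
  \tau=\big\lceil C_1d^3\varepsilon^{-4}\log^2(2d\kappa/\varepsilon)\big\rceil,\qquad\theta=\tau^{-14},\qquad N=\tau^{29},
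\]
where $C_1$ is a large universal constant. If $J$ is uniform on $\{1,\dots,N\}$ and independent of the run, then $\|\Law(X_J)-\pi\|_{\TV}\le\varepsilon$. Moreover $\frac12\Sigma_K\preceq S_N\preceq\frac32\Sigma_K$ with probability at least $1-d^3\sqrt\varepsilon$. The run uses $N$ membership queries.
\end{corollary}

\begin{proof}
We have $N\theta^2=\tau$ and $L\le C\log(C_1)\log(2d\kappa/\varepsilon)$. So $\delta/\varepsilon$ is as small as we wish when $C_1$ is large. Apply Theorem~\ref{thm:main}(i), and Theorem~\ref{thm:main}(iii) with Markov's inequality.
\end{proof}

\subsection{General log-concave targets}

A log-concave density is close to a marginal of the uniform law on a convex body in higher dimension. This standard lifting carries the result over to general targets. After a translation and a rescaling, every log-concave density satisfies the hypotheses below for some $h$ and $\kappa$.

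\begin{corollary}[Log-concave sampling]\label{cor:logconcave}
Let $\nu\propto e^{-V}$, where $V:\R^d\to(-\infty,\infty]$ is convex and lower semicontinuous. Suppose that $V(0)=0$, that $V\ge-h$, that $V(x)\le1$ for $\|x\|\le1$, and that $V(x)\ge1$ for $\|x\|\ge\kappa$. For $\varepsilon\in(0,1/2]$, put $k=\lceil C(d+h)^2/\varepsilon\rceil$ and
\[
  K=\big\{(x,y)\in\R^d\times\R^k:\ V(x)+k\|y\|\le k\big\}.
\]
Run AM on $K$ from the origin with $S_0=I/4$, using the parameters of Corollary~\ref{cor:polynomial} for dimension $d+k$ and ratio $4k\kappa$. Then the law of the first $d$ coordinates of $X_J$ is within $2\varepsilon$ of $\nu$ in total variation. The number of evaluations of $V$ is polynomial in $d$, $h$, $1/\varepsilon$ and $\log\kappa$.
\end{corollary}

\begin{proof}
Convexity gives $V(x)\ge\|x\|/\kappa$ for $\|x\|\ge\kappa$. Hence $K$ is a convex body with $B(0,1/2)\subset K\subset B(0,2k\kappa)$, and Assumption~\ref{ass:init} holds with ratio $4k\kappa$.

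The first marginal of the uniform law on $K$ has density proportional to $(1-V/k)_+^k$. For all real $s$,
\[
  e^{-s}\big(1-s^2/k\big)\le(1-s/k)_+^k\le e^{-s}.
\]
So this marginal is within $\nu(V^2)/k$ of $\nu$ in total variation. Let $x_*$ minimize $V$ and put $U=V-V(x_*)$. From $U(x_*+x/2)\le U(x_*+x)/2$ we get $\nu(e^{U/2})\le2^d$. Thus $\nu(U^2)\le Cd^2$ and $\nu(V^2)\le C(d+h)^2$. The choice of $k$ makes the error at most $\varepsilon$. Now apply Corollary~\ref{cor:polynomial}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The theorem establishes polynomial complexity, but not a practical tuning rule. In the diffusive time $\tau=N\theta^2$, constant accuracy needs only $\tau\gtrsim d^3\log^2(e\kappa N)$. The large exponent comes from the condition $\theta\le\tau^{-14}$, which lets us freeze the covariance over the windows of Section~\ref{sec:acceptance}. This condition also makes the scale depend on the accuracy and on $\log\kappa$. It remains open whether a scale of order $1/d$ gives a polynomial bound at all horizons.

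A second question concerns the last iterate. The entropy budget controls a sum over time, so our sampling guarantee is for a random time, or for most deterministic times. A bound for $X_N$ itself would have to rule out short bursts of dependence between the state and the covariance.

A third question is whether the lifting in Corollary~\ref{cor:logconcave} can be avoided. Proposition~\ref{prop:entropy} holds for any target. Lemma~\ref{lem:harnack}, however, uses the fact that the laws of accepted moves from different points are linear tilts of one strongly log-concave measure. The Metropolis filter for a general convex potential does not have this structure, and we have not proved the corresponding tail bound.

\end{document}
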